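# A Short Proof of Convergence for the Penalized Chromaticity Models of Image Colorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Colorization via chromaticity recovers a map with values in the unit sphere from data given on part of an image. Kang and March replaced the sphere constraint by a penalty term in two such models, based on Total Variation (TV) and on weighted harmonic maps. For fields on the unit square with values in the unit ball, they proved that penalized minimizers exist and converge along a subsequence, in every $L^p$ with $1\le p<\infty$, to a constrained minimizer. We give one elementary proof of both results, allowing any measurable weight between a positive constant and one. It uses no compact embedding theorem, weak convergence, almost everywhere convergence or Fatou's lemma.

## 1 Introduction

This paper concerns the variational recovery of color when the brightness of an image is known everywhere and its color only on a subset. An RGB image $f$ is split into the *brightness* $|f|$ and the *chromaticity* $C=f/|f|$, so the unknown is a map into the sphere $S^2$. In [9], Kang and March proposed two functionals for this task and handled the nonconvex constraint $|C|=1$ by a penalty term. Their main analytical result [9, Propositions 1 and 2] justifies this replacement: penalized minimizers exist, and a subsequence approaches a constrained minimizer as the penalty grows.

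The first functional is a chromaticity version of the TV inpainting model of Chan and Shen [3]. In [7], Fornasier and March analyzed a related RGB model. In [6], Ferreira, Fonseca and Mascarenhas combined the second functional with Meyer's decomposition and studied a different penalization, of constraints on averages. The only proof of the two propositions known to us is the original one. In the TV case it applies the compactness theorem in $BV$, Fatou's lemma and the semicontinuity of the total variation, once for existence and again for convergence. In the weighted case it repeats the scheme with the compactness and semicontinuity theorems of Sobolev spaces. One can also use $\Gamma$-convergence of increasing sequences [4], but this needs the same compactness theorems.

We keep the direct method and simplify it in three ways.

*(i)* We compare penalized minimizers with the constrained infimum $m$, where [9] first compares them with a constant field. They then all lie in the single compact set where the energy is at most $m$. Any $S^2$-valued element of this set is optimal, so no separate proof of optimality is needed.

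*(ii)* We obtain the compactness of this set from the definition of the total variation, using one explicit test field and an average over pixels. No extension or smooth approximation of $BV$ functions is involved.

*(iii)* We write the weighted energy as a supremum over test fields. The same proof then covers the second model.

The individual devices are classical. The comparison in *(i)* is the basic inequality of penalty methods in nonlinear programming [10]. The translation estimate (3) below is well known [1], and our test field is the adjoint form of the usual integration along segments. The averaging over squares comes from the proof of the Kolmogorov–Riesz theorem by Hanche-Olsen and Holden [8, Theorem 5], who credit Phillips. The formula in *(iii)* is convex duality for a quadratic form [5]. Our contribution is to combine them into one short and complete argument.

Besides calculus and elementary properties of metric spaces, we use only the following facts.

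- The space $L^1$ is complete.
- The space $C_0^1$ of compactly supported $C^1$ functions is dense in $L^2$.
- Every bounded linear functional on $L^2$ is the scalar product with an $L^2$ function (Riesz).
- On an open set $U$, the norm $\|u\|_{L^1(U)}$ is the supremum of $\int_U u\cdot v\,dx$ over $v\in C_0^1(U;\mathbb R^3)$ with $|v|\le1$.

Section 2 treats the TV model, and section 3 the weighted harmonic map model.

## 2 Colorization via Total Variation

We use the setting of [9]. Let $\Omega=\,]0,1[\,\times\,]0,1[$, let $D\subset\Omega$ be the measurable region to be colorized, and let $C_o\in L^\infty(D^c;S^2)$ be the chromaticity given on $D^c=\Omega\setminus D$. Vectors and matrices carry the Euclidean norm, and the divergence of a matrix field is taken row by row. The total variation of $C\in L^1(\Omega;\mathbb R^3)$ is

$$V(C)=\int_\Omega|DC|=\sup\Big\{\int_\Omega C\cdot\operatorname{div}\phi\,dx:\ \phi\in C_0^1(\Omega;\mathbb R^{3\times2}),\ |\phi|\le1\Big\},\tag{1}$$

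and $C\in BV(\Omega;\mathbb R^3)$ means that $V(C)<\infty$. For a fixed $\lambda>0$, the fitting and penalty terms are

$$H(C)=\lambda\int_{D^c}|C-C_o|^2dx,\qquad P(C)=\int_\Omega(1-|C|)^2dx.$$

We work throughout in the complete metric space

$$X=\{C\in L^1(\Omega;\mathbb R^3):\ |C|\le1\text{ a.e.}\}$$

with the $L^1$ distance. On $X$, the functionals $H$ and $P$ are Lipschitz, with constants $4\lambda$ and $2$. Moreover, $P(C)=0$ exactly when $C$ takes values in $S^2$ a.e. Convergence in $X$ implies strong convergence in every $L^p$ with $1\le p<\infty$, because

$$|C-C'|^p\le2^{p-1}|C-C'|\qquad\text{for }C,C'\in X.\tag{2}$$

The TV colorization functional is $E=V+H$. The constrained problem and, for $\alpha>0$, the penalized problem are

$$(\mathcal P)\qquad\min\{E(C):\ C\in BV(\Omega;S^2)\},$$

$$(\mathcal P_\alpha)\qquad\min\{E(C)+\alpha P(C):\ C\in BV(\Omega;\mathbb R^3),\ |C|\le1\text{ a.e.}\}.$$

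Since $E=+\infty$ outside $BV$, these amount to minimizing $E$ on $\{C\in X:P(C)=0\}$ and $E+\alpha P$ on $X$.

### 2.1 Convergence of penalized minimizers for the TV model

**Proposition 1** *Problem $(\mathcal P_\alpha)$ has a solution for every $\alpha>0$. If $\alpha_k\to\infty$ and $C_k$ is any solution of $(\mathcal P_{\alpha_k})$, then a subsequence of $\{C_k\}_k$ converges to a solution $C\in BV(\Omega;S^2)$ of $(\mathcal P)$, strongly in $L^p(\Omega;\mathbb R^3)$ for all $1\le p<\infty$.*

**Proof.** We use only three properties of $E:X\to[0,+\infty]$, all immediate from (1):

- (a) $E$ is a supremum of continuous functions, and hence lower semicontinuous;
- (b) $V\le E+b$ for some constant $b\ge0$ (here $b=0$);
- (c) $E$ is finite on constant fields.

*Step 1: The sets $K_t=\{C\in X:E(C)\le t\}$, $0\le t<\infty$, are compact.*

Let $C\in K_t$, $h\in\mathbb R^2$ and $\Omega_h=\{x\in\Omega:x+h\in\Omega\}$. Given $v\in C_0^1(\Omega_h;\mathbb R^3)$ with $|v|\le1$, extended by zero, set

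$$\phi(x)=\int_0^1v(x-sh)\otimes h\,ds.$$

This $C^1$ field has compact support in $\Omega$, since $\Omega$ is convex. It satisfies $|\phi|\le|h|$ and $\operatorname{div}\phi(x)=v(x)-v(x-h)$. By (1),

$$\int_{\Omega_h}\big(C(x)-C(x+h)\big)\cdot v(x)\,dx=\int_\Omega C\cdot\operatorname{div}\phi\,dx\le|h|\,V(C).$$

Taking the supremum over $v$ gives

$$\int_{\Omega_h}|C(x)-C(x+h)|\,dx\le|h|\,V(C).\tag{3}$$

Divide $\Omega$ into $N^2$ square pixels $Q$ of side $\delta=1/N$, and let $C^\delta$ equal the mean of $C$ on each pixel. Two points of the same pixel differ by some $h\in[-\delta,\delta]^2$. Substituting $y=x+h$ and using (3) and (b), we get

$$\|C-C^\delta\|_{L^1}\le\frac1{\delta^2}\sum_Q\int_Q\int_Q|C(x)-C(y)|\,dy\,dx\le\frac{V(C)}{\delta^2}\int_{[-\delta,\delta]^2}|h|\,dh\le6\delta\,(t+b).$$

For fixed $N$, the fields $C^\delta$ lie in a bounded subset of a space of dimension $3N^2$. Since $\delta$ is arbitrarily small, $K_t$ is totally bounded. By (a) it is closed in the complete space $X$, so it is compact.

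*Step 2: Existence and convergence.*

Let $m=\inf\{E(C):C\in X,\ P(C)=0\}$, which is finite by (c). The infimum of $E+\alpha P$ on $X$ is at most $m$, so it equals the infimum on the nonempty compact set $K_{m+1}$. It is attained there, because $E+\alpha P$ is lower semicontinuous. Thus $(\mathcal P_\alpha)$ has a solution.

Any solutions $C_k$ of $(\mathcal P_{\alpha_k})$ therefore satisfy

$$E(C_k)+\alpha_kP(C_k)\le m.\tag{4}$$

Hence $C_k\in K_m$ and $P(C_k)\le m/\alpha_k\to0$. By Step 1, a subsequence converges in $X$ to some $C\in K_m$, and $P(C)=0$ by continuity. So $C$ takes values in $S^2$ and $E(C)\le m$, which says that $C$ solves $(\mathcal P)$. By (2), the convergence holds in every $L^p$ with $1\le p<\infty$. $\square$

## 3 Colorization via weighted harmonic maps

The second model of [9] slows the diffusion of color across edges of the brightness by means of a weight $w$. Its functional is

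$$F(C)=\int_\Omega w\,|\nabla C|^2dx+H(C),$$

and the two problems are

$$(\mathcal Q)\qquad\min\{F(C):\ C\in W^{1,2}(\Omega;S^2)\},$$

$$(\mathcal Q_\alpha)\qquad\min\{F(C)+\alpha P(C):\ C\in W^{1,2}(\Omega;\mathbb R^3),\ |C|\le1\text{ a.e.}\}.$$

We assume only that $w$ is measurable and that, for some constant $c$,

$$0<c\le w\le1\quad\text{a.e. in }\Omega.\tag{5}$$

This includes the weights of [9]. There $w=g(|\nabla B|)$, where $g$ is positive and decreasing with $g(0)=1$, and $B\in C^\infty(\overline\Omega)$ is a regularized brightness, obtained by Gaussian convolution or by the selective smoothing of [2]. Then (5) holds with $c=g(\max_{\overline\Omega}|\nabla B|)$.

### 3.1 Convergence of penalized minimizers for the weighted model

**Proposition 2** *Assume (5). Problem $(\mathcal Q_\alpha)$ has a solution for every $\alpha>0$. If $\alpha_k\to\infty$ and $C_k$ is any solution of $(\mathcal Q_{\alpha_k})$, then a subsequence of $\{C_k\}_k$ converges to a solution $C\in W^{1,2}(\Omega;S^2)$ of $(\mathcal Q)$, strongly in $L^p(\Omega;\mathbb R^3)$ for all $1\le p<\infty$.*

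**Proof.** For $C\in X$, define

$$S(C)=\sup_{\phi\in C_0^1(\Omega;\mathbb R^{3\times2})}\int_\Omega\Big(C\cdot\operatorname{div}\phi-\frac{|\phi|^2}{4w}\Big)dx\ \in[0,+\infty].\tag{6}$$

If $C\in W^{1,2}$, we integrate by parts and complete the square. The integral in (6) becomes

$$\int_\Omega w\,|\nabla C|^2dx-\int_\Omega\frac{|\phi+2w\nabla C|^2}{4w}\,dx.$$

By (5) and the density of $C_0^1$ in $L^2$, it follows that $S(C)=\int_\Omega w|\nabla C|^2dx$.

For any $C\in X$, (5) and (6) give

$$\int_\Omega C\cdot\operatorname{div}\phi\,dx\le S(C)+\frac1{4c}\qquad\text{for all test fields with }\|\phi\|_{L^2}\le1.\tag{7}$$

If $S(C)<\infty$, the left side extends to a bounded linear functional of $\phi\in L^2$, so $C\in W^{1,2}$ by the Riesz theorem. Therefore $S+H$ is exactly $F$, extended by $+\infty$ outside $W^{1,2}$.

This functional satisfies (a) by (6), and it clearly satisfies (c). Since $\Omega$ has area one, (7) applies whenever $|\phi|\le1$, which gives (b) with $b=1/(4c)$. Steps 1 and 2 above used only (a)–(c), so they apply with $S+H$ in place of $E$ and prove the proposition. $\square$

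The proof gives two further facts for both models. First, along the convergent subsequence, (4) and lower semicontinuity show that the energies tend to $m$ and that $\alpha_kP(C_k)\to0$. Second, $P$ may be any continuous function $X\to[0,\infty[$ that vanishes exactly on the $S^2$-valued fields. An example is the Ginzburg–Landau term $\int_\Omega(1-|C|^2)^2dx$ mentioned in [9].

## 4 Conclusion

We proved both existence and convergence results of Kang and March by one argument in one metric space. Averaging over pixels shows that the sublevel sets of the energy are compact. Inequality (4) then gives at once a convergent subsequence, the sphere constraint for its limit, and the optimality of that limit. The two models differ only in the supremum, (1) or (6), that defines the regularization term.
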